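# A Bézout Theorem for the Concepts Recognized by Probabilistic Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A concept recognized by a naive Bayesian classifier is geodetically connected, and so is its complement. Jaeger (2003) asked whether any meaningful geometric property survives on the higher levels of his hierarchy of probabilistic classifiers, which recognize the polynomial threshold functions of degree $k$. We show that one does. Any two instances are joined by a path that is at most $D_k$ steps longer than a shortest path, and on which the class label changes at most $D_k$ times. The constant $D_k$ depends neither on the number of features nor on the parameters of the classifier. This is an analogue, for the Boolean cube, of the fact that a line crosses an algebraic hypersurface boundedly often. For $k\le2$ there is always a shortest path with at most $k$ label changes, whereas for $k=4$ five changes can be unavoidable.

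## 1. Introduction

The expressive power of probabilistic classifiers over binary features is well understood algebraically. Jaeger (2003) showed that classifiers built from log-linear models with interactions of order at most $k$ recognize exactly the concepts that are separable by polynomials of degree $k$. The case $k=1$ is the naive Bayesian classifier, and $k=2$ covers its tree augmented version (Friedman et al., 1997).

Much less is known about what these concepts look like. For $k=1$, two instances with the same label are always joined by a shortest path along the edges of the cube on which the label never changes (Ekin et al., 1999). Looking for a counterpart on the higher levels, Jaeger considered the following question.

> *(Q1)* Is the number of connected components of an order-$k$ concept bounded in terms of $k$?

He found an order-2 concept with exponentially many components, and left it open whether order-$k$ concepts have any meaningful geometric properties. However, geodetic connectedness concerns travel between two instances, and this suggests a different question.

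> *(Q2)* Is the number of components that one must *pass through*, on a nearly shortest path between two given instances, bounded in terms of $k$?

We answer *(Q2)* affirmatively for every $k$. In Euclidean space the answer would be immediate, because one can walk along a line. The cube contains no lines, and we will see that the behavior of a polynomial inside the cube can differ completely from its behavior along the edges.

The closest earlier results are of two kinds. The symmetrization argument of Minsky and Papert (1969) gives at most $k$ label changes between the bottom and the top of the cube, provided the label depends only on the number of features equal to 1. For general concepts there are bounds on the size of the boundary. Following Kane (2014), OpenAI (2026) proved the asymptotic Gotsman–Linial conjecture: with $n$ features the average sensitivity is at most $8k\sqrt n$. Chang et al. (2026) bound the Boolean surface area by a power of $\log n$. Applied to random subcubes, the sensitivity bound gives $O(k\sqrt n)$ expected label changes on a random shortest path. For random paths the order $\sqrt n$ cannot be improved, even when $k=1$.

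Paths with few changes have also been studied for arbitrary edge colorings of the cube (Hollom, 2026). There one may choose the antipodal endpoints, while here both endpoints are prescribed. We know of no earlier bound for *(Q2)* that is independent of $n$ for any $k\ge2$.

## 2. Definitions and Main Result

**Definition 2.1** A *concept* is a subset $A$ of $\{0,1\}^n$. It has *order $k$* if $A=\{x\mid p(x)<0\}$ for a real multilinear polynomial $p$ of degree at most $k$ that has no zero on $\{0,1\}^n$.

Excluding zeros loses nothing, since the constant term can be perturbed. By Theorem 2.6 of Jaeger (2003), these are the concepts recognized by order-$k$ association Bayesian classifiers.

**Definition 2.2** A *path* is a sequence of instances in which consecutive members differ in one coordinate. A *label change* is a step between $A$ and its complement. A *region* is a connected component of $A$ or of its complement. The *region graph* has the regions as its nodes, and joins two regions if an edge of the cube runs between them.

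**Example 2.3** Write $|x|=\sum_i x_i$, let $n\ge4$ be even, and let $p$ be the multilinear form of $(|x|-n/2)^2-1/2$. Then $A$ is the middle layer of the cube, which is Jaeger's counterexample to *(Q1)*. Every path from $(0,\dots,0)$ to $(1,\dots,1)$ has at least two label changes. Yet
$$p(t,\dots,t)=(n^2-n)(t-1/2)^2+n/4-1/2$$
is positive on the whole segment between these points.

**Example 2.4** Let $p=\frac12+\sum_{i\le n/2}x_i-\sum_{i>n/2}x_i$. Along a random shortest path from $(0,\dots,0)$ to $(1,\dots,1)$, the values of $p$ form a random walk bridge. The expected number of label changes is of order $\sqrt n$, although a suitable path has none.

Our main result is the following.

**Theorem 2.5** For every $k$ there is a constant $D_k$ with the following property. Let $n$ be arbitrary, let $A\subseteq\{0,1\}^n$ have order $k$, and let $x,y$ be instances at Hamming distance $h$. Then there is a path from $x$ to $y$ of length at most $h+D_k$ with at most $D_k$ label changes.

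Appendix A contains the proof. Thus there may be exponentially many regions, but they cannot be deeply nested.

**Corollary 2.6** The region graph of an order-$k$ concept has diameter at most $D_k$.

We also obtain a criterion for non-recognizability that needs no symmetry.

**Corollary 2.7** Let $\varphi:\{0,1\}^n\to\mathbb Z$ change by at most 1 along each edge. If $\max\varphi-\min\varphi>D_k$, then no order-$k$ association classifier recognizes $\{x\mid\varphi(x)\text{ is even}\}$.

**Proof:** Every change of $\varphi$ is a label change. Apply Theorem 2.5 to a minimizer and a maximizer of $\varphi$. □

The choice $\varphi(x)=|x|$ gives parity. One may just as well let $\varphi(x)$ be the chromatic number of the subgraph that $x$ induces in any fixed graph of large chromatic number.

## 3. Shortest Paths

On the two lowest levels of the hierarchy no detour is needed, and the Euclidean bound holds exactly.

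**Theorem 3.1** If $A$ has order $k\le2$, then any two instances are joined by a shortest path with at most $k$ label changes.

**Proof:** Take a counterexample $x,y$ with least Hamming distance $h$. Restricting to the coordinates where they differ, and complementing some of these, we may assume that $x=(0,\dots,0)$ and $y=(1,\dots,1)$ in $\{0,1\}^h$.

By minimality, every neighbor of $x$ has a shortest path to $y$ with at most $k$ changes. Hence all neighbors of $x$ have the label opposite to that of $x$, and the optimal number of changes is exactly $k+1$. In particular $h\ge k+1$. Likewise, all neighbors of $y$ have the label opposite to that of $y$.

The average of $p$ over the layer $|z|=j$ is a polynomial of degree at most $k$ in $j$. For $k=1$ its signs at $0,1,h$ alternate. For $k=2$ its signs at $0,1,h-1,h$ alternate. Both are impossible. □

On higher levels the Euclidean bound is false, even if detours are allowed.

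**Example 3.2** Let $g=(x_1\wedge x_2)\vee(x_3\wedge x_4)\vee(x_5\wedge x_6)$ and $\varphi(x)=|x|-g(x)$, and let $A$ be the set where $\varphi$ is even. As $g$ is monotone, $\varphi$ changes by at most 1 along an edge. Every path from $(0,\dots,0)$ to $(1,\dots,1)$ therefore has at least five label changes.

To see that $A$ has order 4 we use linear programming duality, as in Aspnes et al. (1994). If it did not, there would be a nonzero function $\psi$, orthogonal to all polynomials of degree at most 4, with $(-1)^\varphi\psi\ge0$. Such a $\psi$ has the form $(-1)^{|x|}L(x)$ with $L$ affine. So $L\ge0$ where $g=0$, and $L\le0$ where $g=1$. The convex hulls of these two sets contain $[0,1/2]^6$ and $[1/3,1]^6$, respectively. Hence $L$ vanishes on an open set, a contradiction.

## 4. Conclusions

Geodetic connectedness has a counterpart on every level of the hierarchy of association classifiers. A bounded number of label changes and a bounded detour suffice to get from any instance to any other. This answers the geometric part of Jaeger's question.

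Our proof uses compactness and gives no explicit value for $D_k$. We do not know whether $O(k)$ label changes always suffice, nor whether the detour can be dispensed with for $k\ge3$.

## A. Proof of Main Theorem

Fix $k\ge1$. We identify instances with subsets of the set $V$ of features. As in Section 3, we may take the two instances to be $\emptyset$ and $V$.

The *cost* of a path is its number of label changes plus its number of downward steps, that is, steps which remove an element. Let $d(x,y)$ be the least cost of a path from $x$ to $y$, and put $d(p)=d(\emptyset,V)$. A path from $\emptyset$ to $V$ with $j$ downward steps has length $|V|+2j$, so it suffices to bound $d(p)$. The function $d$ satisfies the triangle inequality. The *reflection* $x\mapsto V\setminus x$, with paths reversed, preserves costs.

We examine $p$ along a random shortest path, and use induction on a weight that measures how fast $p$ can vanish there. The induction hypothesis forces $p$ to be very small on stretches that cannot be crossed cheaply (A.3). Such stretches accumulate only at finitely many fixed times, unless $p$ is essentially a power of a single Brownian coordinate (A.4). We then show how to leave a point of maximal vanishing at bounded cost (A.5), and combine these facts (A.6).

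### A.1. Basic estimates

Polynomials are multilinear of degree at most $k$, and may take values in a Euclidean space. The letter $C$ denotes constants that depend only on $k$. Let $\partial_S=\prod_{e\in S}\partial/\partial x_e$, and write
$$\partial_Sq(t\mathbf 1)=\sum_j c_{S,j}(q)\,t^j .$$
A *type* is a pair $\sigma=(s,j)$ of nonnegative integers with $s+j\le k$. Its *weight* is $w(\sigma)=s+2j$. Types are ordered lexicographically. Put
$$\alpha_{s,j}(q)=\Big(\sum_{|S|=s}|c_{S,j}(q)|^2\Big)^{1/2},\qquad \alpha_{>\sigma}=\sum_{\sigma'>\sigma}\alpha_{\sigma'},\qquad \|q\|=\sum_\sigma\alpha_\sigma(q).$$
Directly from the definition,
$$\sum_{|T|=l}\alpha_{s,j}(\partial_Tq)^2=\binom{s+l}{l}\alpha_{s+l,j}(q)^2. \tag{1}$$

Give the features independent uniform arrival times in $[0,1]$, and let $X_t$ be the set that has arrived by time $t$. The expansion
$$q(x)=\sum_S\partial_Sq(t\mathbf 1)\prod_{e\in S}(x_e-t) \tag{2}$$
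is orthogonal for the law of $X_t$. Consequently $\|q\|^2$ is comparable, up to factors $C$, both with $\max_t E|q(X_t)|^2$ and with the average of $E|q(X_t)|^2$ over $t\in[1/4,3/4]$.

We use two standard facts.

- *Hypercontractivity* (O'Donnell, 2014). A polynomial of degree at most $k$ in independent standard Gaussians, or in fair bits, satisfies $\|Q\|_r\le(r-1)^{k/2}\|Q\|_2$ for $r\ge2$.
- *Anticoncentration* (Carbery & Wright, 2001). If $Q$ is a real polynomial of degree at most $k$ in independent standard Gaussians and $\|Q\|_2=1$, then $P(|Q|\le\eta)\le C\eta^{1/k}$.

The first lemma is a form of the global hypercontractivity and invariance principles of Keevash et al. (2024), which extend the replacement argument of Mossel et al. (2010).

**Lemma A.1** Let $q$ be real valued, let $0<t<1$ and $v=t(1-t)$, and take $L^r$ norms for the law of $X_t$. Put
$$\kappa=\kappa_t(q)=\sum_{S\ne\emptyset}v^{|S|}\|\partial_Sq\|_2^4,\qquad q_s=v^{s/2}(\partial_Sq)_{|S|=s}.$$

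(a) $\kappa\le C\|q\|_2^2\max_{S\neq\emptyset}\|\partial_Sq\|_2^2$.

(b) $\|q_s\|_4^4\le C(\|q\|_2^4+\kappa)$ and $\sum_{T\ne\emptyset}v^{|T|}\|\partial_Tq_s\|_4^4\le C\kappa$.

(c) If $\|q\|_2=1$, then $P(|q|\le\eta)\le C(\eta^{1/k}+\eta^{-3}\kappa^{1/2})$.

**Proof:** By (2), $\sum_Sv^{|S|}\|\partial_Sq\|_2^2\le2^k\|q\|_2^2$. This gives (a).

The standardized bits $\xi=(x_e-t)/\sqrt v$ have mean 0, variance 1 and $E\xi^4\le1/v$. For any variable with these properties and a standard Gaussian $\gamma$,
$$E(a+b\xi/2)^4\le a^4+2a^2b^2+b^4/v\le E(a+b\gamma)^4+b^4/v.$$
Write $q$ as a polynomial in the variables $\xi/2$, apply this inequality to one variable at a time, and then use Gaussian hypercontractivity. We get
$$\|q\|_4^4\le C\sum_Sv^{|S|}\|\partial_Sq\|_2^4.$$
This remains true if some standardized bits are replaced by Gaussians. It extends to vector valued polynomials by taking the inner product with a standard Gaussian vector and averaging. Apply it to $q_s$ and $\partial_Tq_s$, and use $\|\partial_Sq_s\|_2\le C\|\partial_Sq\|_2$. This gives (b).

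For (c), take a function between the indicators of $[-\eta,\eta]$ and $[-2\eta,2\eta]$ with third derivative $O(\eta^{-3})$. Replace the standardized bits by Gaussians one at a time. By Taylor's formula, replacing bit $e$ changes the expectation of this function of $q$ by at most
$$C\eta^{-3}vE|\partial_eq|^3\le C\eta^{-3}v\|\partial_eq\|_2\|\partial_eq\|_4^2.$$
By Cauchy–Schwarz and the fourth moment bound, these errors sum to at most $C\eta^{-3}\kappa^{1/2}$. Now use Gaussian anticoncentration. □

For $J=[a,b]$, let $q_J$ be the restriction of $q$ to the subcube between $X_a$ and $X_b$. Its set of variables is $\Delta_J=X_b\setminus X_a$.

**Lemma A.2**

(a) For every type $\sigma=(s,j)$ and all $S$ with $|S|=s$,
$$c_{S,j}(q_J)=1_{S\subseteq\Delta_J}\big((b-a)^jc_{S,j}(q)+\epsilon_S\big),\qquad\text{where}\quad E\sum_{|S|=s}|\epsilon_S|^2\le C\alpha_{>\sigma}(q)^2 .$$

(b) $E\sup_{t\le\delta}|q(X_t)-q(\emptyset)|^2\le C\delta\|q\|^2$ for $0\le\delta\le1$.

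(c) For every $\varepsilon>0$ there are constants $H_\varepsilon,C_\varepsilon$ such that each $q$ has a set of at most $H_\varepsilon$ *heavy* variables with the following property. Let $R$ contain the heavy variables and have size at most $2^kH_\varepsilon$. Let $q^R$ arise by setting the variables in $R$ to 0, and let $J$ be one of the two halves of $[0,1]$. Then, for every $\sigma$,
$$\big\|\alpha_\sigma((q^R)_J)\big\|_{16}\le(2^{-w(\sigma)/2}+\varepsilon)\,\alpha_\sigma(q)+C_\varepsilon\,\alpha_{>\sigma}(q).$$

**Proof:** (a) For $S\subseteq\Delta_J$ we have $\partial_Sq_J(t\mathbf 1)=\partial_Sq(X_a+t1_{\Delta_J})$. The coordinates of the last argument are independent with mean $a+(b-a)t$. Expand around this mean as in (2). The coefficient of $t^j$ in the constant term is $(b-a)^jc_{S,j}$ plus a bounded combination of the $c_{S,j'}$ with $j'>j$. The other terms are orthogonal and involve only sets of size greater than $s$. They obey the stated bound for each $t\in[0,1]$, and by interpolation so do their coefficients.

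(b) Let $q^{(j)}$ be the part of $q$ that is homogeneous of degree $j$ in the variables $1-x_e$. Then $\|q^{(j)}\|\le C\|q\|$, and $q^{(j)}(X_t)/(1-t)^j$ is a martingale. By (2), its variance at time $\delta\le1/2$ is at most $C\delta\|q\|^2$. Doob's inequality gives the claim for $\delta\le1/2$. Times after $1/2$ are handled by reflection.

(c) Call $e$ heavy if $\sum_{S\ni e,|S|=s}|c_{S,j}|^2>\delta\alpha_{s,j}^2$ for some type $(s,j)$. There are at most $C/\delta$ such variables. For $S$ disjoint from $R$, inclusion and exclusion give
$$c_{S,j}(q^R)=\sum_{T\subseteq R,\ |T|\le j}(-1)^{|T|}c_{S\cup T,j-|T|}(q).$$
The terms with $T\neq\emptyset$ belong to types above $\sigma=(s,j)$. When $J$ is a half, the errors $\epsilon_S$ in (a) are polynomials in fair bits, so their bound also holds in $L^{16}$.

The main term is $2^{-j}\alpha_\sigma\sqrt Q$, where $Q=\alpha_\sigma^{-2}\sum_{S\subseteq\Delta_J\setminus R,\,|S|=s}|c_{S,j}|^2$. Here $Q$ lies in $[0,1]$, has mean at most $2^{-s}$, and has variance at most $k\delta$. Choose $\delta$ small enough. □

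### A.2. The induction

To avoid long chains of thresholds we pass to ultraproducts of finite cubes. Thus $V$ is now hyperfinite and coefficients are hyperreal. The lemmas above remain valid by transfer. We write $a\approx b$ if $a-b$ is infinitesimal, and $\operatorname{st}$ for the standard part. Statements that hold almost surely (a.s.), and probabilities of events such as "$d$ is finite", refer to the countably additive measure of Loeb (1975).

A real polynomial $p$ without zeros on the cube is *of type $\tau$* if $\|p\|$ is finite, $\alpha_\tau(p)\not\approx0$ and $\alpha_{>\tau}(p)\approx0$.

**Proposition A.3** If $p$ is of some type, then $d(p)$ is finite.

This implies Theorem 2.5. Indeed, if $d(p)$ were unbounded, the ultraproduct of a sequence with $\|p\|=1$ and $d(p)\to\infty$ would be a counterexample. In the same way, the proposition for a given type $\sigma$ implies the following statement.

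> $(*)$ For every real $L$ there are real $\delta>0$ and $D$ such that $d(q)\le D$ whenever $q$ has no zero on the cube, $\|q\|\le L\alpha_\sigma(q)$ and $\alpha_{>\sigma}(q)\le\delta\alpha_\sigma(q)$.

We prove the proposition by induction on the weight. For weight 0 we have $\|p-p(\emptyset)\|\approx0$ and $p(\emptyset)\not\approx0$. By Lemma A.2(b), the random path then a.s. has no label change.

From now on $p$ is of type $\tau=(i,m)$ and weight $w=i+2m\ge1$, and $(*)$ holds for all types of smaller weight.

We need to view $p$ at two kinds of *scale* $\rho$: either $\rho=1$, or $\rho$ is positive and infinitesimal. At scale $\rho$ we put
$$f=\rho^{-w/2}p,\qquad Y_t=X_{\rho t},\qquad \xi_t=(Y_t-\rho t\mathbf 1)/\sqrt\rho\qquad(0\le t\le1),$$
and form $q_J$ and $\Delta_J$ with $Y$ in place of $X$. Further, let
$$\nabla^sq=\rho^{s/2}(\partial_Sq)_{|S|=s},\qquad \Gamma_s^q(t)=\nabla^sq(\rho t\mathbf 1).$$
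By (2),
$$G_q(t):=Eq(Y_t)^2=\sum_s\big(t(1-\rho t)\big)^s|\Gamma^q_s(t)|^2. \tag{3}$$
We admit only scales at which all $G_{\partial_Sf}$ are finite on $[0,1]$. The scale 1 is admissible by (1). Since maxima over hyperfinite sets are attained, bounds of this kind are uniform in $S$.

The coefficient of $t^j$ in $\Gamma_s^{\partial_Sf}$ has norm
$$\rho^{(s+2j-w)/2}\,\alpha_{s,j}(\partial_Sp). \tag{4}$$
By (1) and the type of $p$, this gives
$$\Gamma_s^f\approx0\ \ (s>w),\qquad\Gamma^f_w(t)\approx\Gamma^f_w(0),\qquad\Gamma_s^{\partial_Sf}\approx0\ \ (s\ge w,\ S\ne\emptyset). \tag{5}$$

The following terms all refer to a given scale.

- A polynomial $q$ is *negligible* if $G_q\approx0$ on $[0,1]$. It is *diffuse* if $\partial_Sq$ is negligible for every $S\ne\emptyset$. By (4), $f$ is not negligible.
- A real time $t$ is *singular* if every polynomial $\operatorname{st}G_{\partial_Sf}$, including that for $S=\emptyset$, vanishes to order at least $w$ at $t$. In particular, 0 is singular exactly when (4) is infinitesimal for all $S$ and all $s+2j<w$.
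- The set $I$ of *interior times* is $(0,1)$ if $\rho=1$, and $(0,1]$ otherwise.
- A closed dyadic interval of standard length $2^{-\ell}$ is *persistent* if $d(Y_a,Y_b)$ is infinite for every dyadic interval $[a,b]$ containing it, including itself.
- $Z$ is the random set of real times that lie in a persistent interval of every level $\ell$.

By the triangle inequality, a persistent interval has a persistent half. Therefore
$$d(\emptyset,Y_1)\text{ infinite}\ \Longrightarrow\ Z\ne\emptyset. \tag{6}$$

Below, $K$ denotes finite constants that do not depend on the level $\ell$.

### A.3. Decay on persistent intervals

**Lemma A.4** Fix $S$ with $|S|\le k$, and let $q=\partial_Sf$. Almost surely there is a finite $K$ such that every persistent $J=[a,b]$ of length $h=2^{-\ell}$, $\ell\ge1$, satisfies
$$\|q_J\|\le K\big(h^{w/2-1/4}+\ell^k\mu_J\big),\qquad\text{where}\quad\mu_J=\max_{\emptyset\ne T\subseteq Y_b}\|(\partial_Tq)_J\|. \tag{7}$$
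Moreover, if $\rho b<1$, then
$$E\mu_J^4\le C(1-\rho b)^{-k}\max_{t\in J}\kappa_{\rho t}(q). \tag{8}$$

**Proof:** Take a small real $\varepsilon>0$. We define a norm $N=\sum_\sigma W_\sigma\alpha_\sigma$ by choosing real numbers $W_\sigma\ge1$ in increasing order of the types. Each is taken so large that

- $C_\varepsilon\sum_{\sigma'<\sigma}W_{\sigma'}\le\varepsilon W_\sigma$, and
- for every $\sigma'<\sigma$ of weight less than $w$, the ratio $W_{\sigma'}/(\varepsilon W_\sigma)$ is at most the $\delta$ that $(*)$ provides for $\sigma'$ and $L=W_{\sigma'}/\varepsilon$.

Let $u$ be a polynomial without zeros on its cube. If $W_\sigma\alpha_\sigma(u)>\varepsilon N(u)$ for some $\sigma$ of weight less than $w$, then $(*)$ applies and gives $d(u)\le D$ for a fixed real $D$. If $d(u)>D$, these types therefore contribute at most $C\varepsilon N(u)$ to $N(u)$. For $R$ and a half $J$ as in Lemma A.2(c), we then get
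$$\big\|N((u^R)_J)\big\|_{16}\le(2^{-w/2}+C\varepsilon)N(u)\le2^{-w/2+1/16}N(u). \tag{9}$$

For every assignment $z$ to the variables in $S$, we now attach a polynomial $u_{z,J}$ to each dyadic interval. For $J=[0,1]$, fix $S$ to $z$ in $f$ and restrict the other variables to the subcube below $Y_1$. To pass from an interval to its halves, set to 0 all variables that are heavy for some $u_{z,J}$, and restrict to the two halves. Given the construction down to $J$, the arrival times of the remaining variables are independent and uniform in $J$.

Call $J$ *live* if $d(u_{z,J'})>D$ for all $z$ and all dyadic $J'\supseteq J$. The endpoints of the subcube of $u_{z,J}$ differ from $Y_a$ and $Y_b$ in finitely many coordinates. Hence persistent intervals are live. By (9), summing over the intervals of level $\ell$,
$$E\Big[\sum_{J\text{ live}}N(u_{z,J})^{16}\ \Big|\ Y_1\Big]\le2^{(2-8w)\ell}N(u_{z,[0,1]})^{16}.$$
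The last norm is a.s. finite because the scale is admissible. Markov's inequality and the Borel–Cantelli lemma give, a.s., $\|u_{z,J}\|\le Kh^{w/2-1/4}$ for all live $J$.

Let $R$ be the set of all variables set to 0 on the way to $J$, so that $|R|\le K\ell$. An alternating sum over $z$ yields $\|(q^R)_J\|\le Kh^{w/2-1/4}$. Finally,
$$q^R=\sum_{T\subseteq R}(-1)^{|T|}\Big(\prod_{e\in T}x_e\Big)\partial_Tq.$$
This sum has at most $K\ell^k$ nonzero terms. On the subcube of $J$, each term with $T\neq\emptyset$ has norm at most $C\mu_J$. This proves (7).

For (8), note that $\|(\partial_Tq)_J\|$ is independent of the arrival times in $T$. Thus
$$E\mu_J^4\le\sum_{T\ne\emptyset}(\rho b)^{|T|}E\|(\partial_Tq)_J\|^4.$$
By the norm comparison following (2) and Jensen's inequality, the last expectation is at most $C$ times the average of $E\,\partial_Tq(Y_t)^4$ over the middle half of $J$. There $t\ge b/4$, and Lemma A.1(b) gives (8). □

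### A.4. Where persistent intervals accumulate

**Lemma A.5** If a fixed time $t_0\in I\cup\{0\}$ is not singular, then a.s. $t_0\notin Z$.

**Proof:** Choose $S$ maximal such that, for $q=\partial_Sf$, the polynomial $\operatorname{st}G_q$ vanishes at $t_0$ to some order $\nu<w$. Let $J$ be a dyadic interval of small length $h$ containing $t_0$.

On $J$ we have $G_q\le Kh^\nu$, and $G_{\partial_Tq}\le Kh^w$ for all $T\ne\emptyset$. By Lemma A.1(a), $\kappa_{\rho t}(q)\le Kh^{2\nu+1}$ on $J$. One endpoint $t$ of $J$ is at distance at least $h/2$ from $t_0$. It is an interior time and satisfies $G_q(t)\ge h^\nu/K$.

Lemma A.1(c) and (8) show that, with probability tending to 1 as $h\to0$,
$$|q(Y_t)|\ge h^{\nu/2+1/8}\qquad\text{and}\qquad\mu_J\le h^{\nu/2+1/5}.$$
Since $|q(Y_t)|\le C\|q_J\|$ and $w/2-1/4\ge\nu/2+1/4$, these inequalities contradict (7) for small $h$. So the probability that $J$ is persistent tends to 0. At most two intervals of each level contain $t_0$. □

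Call a unit vector $u\in\mathbb R^V$ *flat* if $\max_e|u_e|/\sqrt\rho\approx0$. By Lindeberg's central limit theorem, the variables $B_t=\operatorname{st}\langle u,\xi_t\rangle$, for dyadic $t$, then extend continuously to a Brownian bridge if $\rho=1$, and to a Brownian motion otherwise. Orthogonal flat vectors give independent processes.

We say that $f$ is *pure* if it is diffuse and there are a flat $u$, a real $\gamma\ne0$ and a real polynomial $g$ such that, a.s.,
$$f(Y_t)\approx\gamma\,(B_t+g(t))^w\ \text{ for all dyadic }t,\qquad Z\cap I\subseteq\{t\mid B_t+g(t)=0\}.$$
Fourth moments are finite by Lemma A.1, so in this case $\operatorname{st}G_f(t)=\gamma^2E(B_t+g(t))^{2w}$. Hence
$$f\text{ pure and }f(\emptyset)\approx0\ \Longrightarrow\ g(0)=0\text{ and }0\text{ is singular}. \tag{10}$$
For $\rho=1$ the same holds at time 1, with $f(V)$ in place of $f(\emptyset)$.

**Lemma A.6** Either $f$ is pure, or $Z\cap I$ is a.s. contained in a fixed finite set.

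**Proof:** Choose $S$ maximal such that $q=\partial_Sf$ is not negligible. Then $q$ is diffuse, so $\kappa_{\rho t}(q)\approx0$ for all $t$.

*Step 1: derivatives vanish on $Z$.* Let $J=[a,b]$ be dyadic of length $h$, with $a,b\in I$. Put $\zeta_e=1_{e\in\Delta_J}-\rho h$ and $\zeta_T=\prod_{e\in T}\zeta_e$. Expanding the indicators in the definition of $\alpha_{s,0}(q_J)$ gives
$$\alpha_{s,0}(q_J)^2=h^s|\nabla^sq(Y_a)|^2+\sum_{1\le|T|\le s}\zeta_TF_T,\qquad F_T=h^{s-|T|}\big|\nabla^{s-|T|}\partial_Tq(Y_a)\big|^2 .$$
Here $F_T$ has degree at most $2k$ and does not involve the variables in $T$. Expand it as in (2), with terms indexed by sets $T'$. Terms with different unions $T\cup T'$ are orthogonal, and each union occurs at most $C$ times. The second moment of the sum is therefore at most
$$C\sum_{T\ne\emptyset}\rho^{|T|}EF_T^2\le K_J\,\kappa_{\rho a}(q)\approx0,$$
by Lemma A.1(b), with $K_J$ finite. Also, $\mu_J\approx0$ a.s. by (8).

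There are only countably many $J$. So (7) gives, a.s., $\operatorname{st}|\nabla^sq(Y_a)|\le Kh^{1/4}$ for all such persistent $J$ and all $s<w$. Thus, a.s., every $t\in Z\cap I$ is a limit of dyadic times $a$ along which
$$\operatorname{st}|\nabla^sq(Y_a)|\to0\qquad\text{for all }s<w. \tag{11}$$

We will combine this with the following form of (2):
$$\big(\nabla^sq(Y_t)\big)_{U}=\sum_{T\cap U=\emptyset}\Gamma^q_{s+|T|}(t)_{U\cup T}\prod_{e\in T}\xi_{t,e}. \tag{12}$$
Let $s$ be largest with $\Gamma^q_s\not\approx0$. Then $\nabla^sq(Y_t)\approx\Gamma_s^q(t)$ a.s. for each $t$. If $s<w$, then (11) confines $Z\cap I$ to the zeros of the nonzero polynomial $\operatorname{st}|\Gamma_s^q|^2$, and we are done. By (5), the only other possibility is $q=f$ and $s=w$. We assume this and write $\Gamma_s$ for $\Gamma_s^f$.

*Step 2: the top array has rank one.* By (5) and (12),
$$\nabla^{w-1}f(Y_t)\approx\Gamma_{w-1}(t)+\Lambda\xi_t,\qquad (\Lambda y)_U=\sum_{e\notin U}\Gamma_w(0)_{U\cup\{e\}}\,y_e .$$
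Column $e$ of $\Lambda$ has norm $\sqrt\rho\,|\Gamma_{w-1}^{\partial_ef}(0)|$, which is an infinitesimal multiple of $\sqrt\rho$. Let $\lambda_1\ge\lambda_2\ge\dots$ be the singular values of $\Lambda$. The sum of their squares is finite and not infinitesimal. By the bound on the columns, the right singular vector of every $\lambda_j\not\approx0$ is flat.

Suppose that $\lambda_2\not\approx0$. Project $\nabla^{w-1}f(Y_t)$ on the first two left singular vectors. After rescaling the two coordinates, the standard part is a planar Brownian motion or bridge plus a polynomial drift. By the Cameron–Martin theorem and the polarity of points in the plane (Mörters & Peres, 2010), it a.s. has no zero in $I$. So $Z\cap I=\emptyset$ by (11).

Suppose next that $\lambda_2\approx0$ but $\lambda^2:=\sum_{j\ge2}\lambda_j^2\not\approx0$. Let a prime denote the projection orthogonal to the first left singular vector. The variance of $\langle\Gamma'_{w-1}(t),\Lambda'\xi_t\rangle$ is at most $K\lambda_2^2\approx0$. Since $E\xi_{t,e}^4\le1/\rho$, we also have
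$$\operatorname{Var}|\Lambda'\xi_t|^2\le2\lambda_2^2\lambda^2+\lambda^2\max_e|\text{column }e|^2/\rho\approx0.$$
Hence $\operatorname{st}|\nabla^{w-1}f(Y_t)|^2\ge\operatorname{st}\big(t(1-\rho t)\lambda^2\big)$ a.s. for all dyadic $t$. Again $Z\cap I=\emptyset$.

In the remaining case, let $u$ be the first right singular vector. It is flat. Regard $\Gamma_w(0)$ as a symmetric tensor. Projecting one of its indices on $u$ changes it only infinitesimally, and by symmetry so does projecting all of them. Thus $\Gamma_w(t)\approx\varphi_wu^{[w]}$ for a real $\varphi_w\ne0$, where
$$u^{[s]}=\Big(\prod_{e\in U}u_e\Big)_{|U|=s},\qquad|u^{[s]}|^2\approx1/s!\,.$$

*Step 3: $f$ is a power.* Let $e_j$ be the $j$th elementary symmetric function of the numbers $u_e\xi_{t,e}$. These numbers are infinitesimal, and the sum of their squares is a.s. $\approx t(1-\rho t)$. By Newton's identities $e_j\approx H_j(t,B_t)$, where
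$$\sum_jH_j(t,B)z^j=\exp\big(zB-z^2t(1-t\operatorname{st}\rho)/2\big).$$
Note that $\partial_BH_j=H_{j-1}$.

Suppose that $\Gamma_j(t)\approx\varphi_j(t)u^{[j]}$, with real polynomials $\varphi_j$, for all $j$ with $s<j\le w$. As $u$ is flat, dropping the condition $T\cap U=\emptyset$ in (12) causes an infinitesimal error in $L^2$. So
$$\nabla^sf(Y_t)\approx\Gamma_s(t)+\sum_{j>s}\varphi_j(t)H_{j-s}(t,B_t)\,u^{[s]}.$$
If the component of $\Gamma_s$ orthogonal to $u^{[s]}$ is not infinitesimal throughout $[0,1]$, then (11) confines $Z\cap I$ to a fixed finite set. Otherwise $\Gamma_s\approx\varphi_su^{[s]}$ as well. By descending induction we may therefore assume that, for all $s\le w$,
$$\nabla^sf(Y_t)\approx\partial_B^s\Phi(t,B_t)\,u^{[s]},\qquad\Phi=\sum_{j\le w}\varphi_jH_j.$$

The polynomial $\Phi$ has degree $w$ in $B$ and a constant leading coefficient $\gamma\neq0$. Completing the power gives
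$$\Phi=\gamma(B+g(t))^w+\sum_{j\le w-2}g_j(t)(B+g(t))^j$$
with real polynomials $g,g_j$. For $t\in Z\cap I$, (11) says that $B_t$ is a $w$-fold root of $\Phi(t,\cdot)$. This means that $B_t+g(t)=0$ and that all $g_j(t)$ vanish. If some $g_j$ is a nonzero polynomial, we obtain a fixed finite set. Otherwise $f$ is pure. □

### A.5. Leaving a singular point

**Lemma A.7** Suppose that 0 is singular at scale 1. Then $P(d(\emptyset,X_\varepsilon)\text{ is finite})\to1$ as the real number $\varepsilon$ decreases to 0.

**Proof:** In the first two steps we assume that $p(\emptyset)p(\{e\})<0$ for some $e$. Then
$$|p(\emptyset)|\le|\partial_ep(\emptyset)|. \tag{13}$$

*Step 1: the scale at which the singularity resolves.* Let $r$ be the least number such that
$$\alpha_\sigma(\partial_Sp)\le r^{(w-w(\sigma))/2}\qquad\text{for all }S\text{ and all }\sigma\text{ with }w(\sigma)<w.$$
It is infinitesimal because 0 is singular, and positive because $p(\emptyset)\ne0$. Take $\rho=Lr$ with any real $L\ge1$. By (4) this scale is admissible. Since one of the defining inequalities is an equality, 0 is not singular at scale $\rho$.

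If $f$ is diffuse at this scale, then $f(\emptyset)\approx0$ by (13). So (10) shows that $f$ is not pure.

Nor is any time $t_0\in(0,1]$ singular at this scale. Otherwise the term $t^i\operatorname{st}|\Gamma_i^f(t)|^2$ of (3), a nonzero polynomial of degree $w$, would vanish to order $w$ at $t_0$. It would thus equal $c(t-t_0)^w$ with $c\ne0$, which forces $i=0$ and $f(\emptyset)\not\approx0$. But if $i=0$, then by (1) and (4) every $\operatorname{st}G_{\partial_Sf}$ with $S\ne\emptyset$ has degree less than $w$. As $t_0$ is singular, all of these vanish identically. Then $f$ is diffuse and $f(\emptyset)\approx0$, a contradiction.

Lemmas A.5 and A.6 now give $Z=\emptyset$ a.s. By (6), $d(\emptyset,X_\rho)$ is a.s. finite.

*Step 2: from $\rho$ to $\varepsilon$.* Given a real $\delta>0$, choose a finite integer $D$ with $P(d(\emptyset,X_\rho)>D)\le\delta$. Let $\psi$ be the indicator of $\{x\mid d(\emptyset,x)>D\}$. It cannot increase along an upward step without a label change. We show that
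$$M(t)=t^{-w}E\big[(\psi p^2)(X_t)\big]$$
stays small. In this step $K$ depends only on $k$ and on upper bounds for $\|p\|$ and $1/\alpha_\tau(p)$. Norms refer to the law of $X_t$.

Let $\rho\le t\le1/2$ and $\beta=r/t+t$. By (2),
$$\|\partial_Sp\|_2^2\le C\sum_\sigma t^{w(\sigma)}\alpha_\sigma(\partial_Sp)^2=C(l_S+h_S),$$
where $l_S$ collects the weights less than $w$ and $h_S$ the others. We have $l_S\le Ct^w(r/t)$ and $h_S\le t^w\|\partial_Sp\|^2$. By (1), $\sum_St^{|S|}l_S\le C(l_\emptyset+h_\emptyset)\le Kt^w$ and $\sum_S\|\partial_Sp\|^4\le K$. In the other direction, the array $(\partial_Sp(t\mathbf 1))_{|S|=i}$ has norm at least $t^m(\alpha_\tau(p)-K\beta)$. So for $L$ large and $t$ small,
$$t^w/K\le\|p\|_2^2\le Kt^w,\qquad\kappa_t(p)\le Kt^{2w}\beta. \tag{14}$$
Lemma A.1 now gives $M(\rho)\le K\sqrt\delta$ and
$$P(|p|\le\eta t^{w/2})\le K(\eta^{1/k}+\eta^{-3}\beta^{1/2}). \tag{15}$$

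Let subscripts 0 and 1 denote values at $x_e=0$ and $x_e=1$. Then
$$\partial_e(\psi p^2)=p_0p_1\,\partial_e\psi+(\psi_0p_0+\psi_1p_1)\,\partial_ep .$$
The Margulis–Russo formula $\frac d{dt}EF(X_t)=\sum_eE\,\partial_eF(X_t)$ therefore gives
$$t^{w+1}M'(t)=t\sum_eE[p_0p_1\partial_e\psi]+E\big[\psi p\,(t\mathcal Lp-wp)\big], \tag{16}$$
where
$$\mathcal Lp=\sum_e\Big(\frac{x_e}t+\frac{1-x_e}{1-t}\Big)\partial_ep=2\sum_e\partial_ep+\frac{1-2t}{t(1-t)}\sum_e(x_e-t)\partial_ep.$$

By (2),
$$t\mathcal Lp-wp=\sum_{S,j}\Big(2j+|S|\frac{1-2t}{1-t}-w\Big)t^jc_{S,j}(p)\prod_{e\in S}(x_e-t).$$
For terms of weight $w$ the factor in parentheses is $O(t)$. Terms of smaller weight have total norm at most $Kt^{w/2}(r/t)^{1/2}$, and terms of larger weight at most $Kt^{(w+1)/2}$. So the second term of (16) is at most $Kt^w\beta^{1/2}$.

In the first term of (16), $p_0p_1\partial_e\psi\le0$ unless $p_0p_1<0$. In that case $|p_0|,|p_1|\le|\partial_ep|$. Distinguishing whether or not $|\partial_ep|>\eta t^{w/2}$, we bound this term by
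$$\frac{t\sum_eE(\partial_ep)^4}{\eta^2t^w}+\Big\|t\sum_e(\partial_ep)^2\Big\|_2\,P(|p|\le\eta t^{w/2})^{1/2}.$$
Take $\eta=\beta^{1/8}$. By Lemma A.1(b), (14) and (15), this is at most $Kt^w\beta^c$ with $c=1/(16k)$.

Thus $M'(t)\le K(r/t+t)^c/t$. Integrating from $\rho=Lr$ gives
$$M(t)\le K(\sqrt\delta+L^{-c}+t^c).$$
For any $\eta>0$ we have $P(\psi(X_t)=1)\le P(|p|\le\eta t^{w/2})+M(t)/\eta^2$. Take $t\approx\varepsilon$ and $\eta=\varepsilon^{c/3}$, use (15), and let $\delta\to0$ and $L\to\infty$. For all small real $\varepsilon$ and all $t\approx\varepsilon$ we obtain
$$P(d(\emptyset,X_t)\text{ is infinite})\le K\varepsilon^{c/(3k)}. \tag{17}$$

*Step 3: the general case.* Let $\theta$ be the first time at which $X_t$ has an upper neighbor with the opposite label, and put $\theta=1$ if there is none. The random path has no label change up to time $\theta$. So the outcomes with $\theta\not\approx0$ contribute a failure probability that tends to 0 with $\varepsilon$.

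Let $F(x)$ be the array of all coefficients $c_{S,j}$ of the restriction of $p$ to the subcube between $x$ and $V$. Explicitly, $F(x)_{S,j}$ is the coefficient of $z^j$ in
$$\prod_{e\in S}(1-x_e)\;\partial_Sp\big(x+z(\mathbf 1-x)\big).$$
Thus $F$ is a vector valued polynomial of degree at most $k$. Its norm is finite by Lemma A.2(a). By Lemma A.2(b), a.s. $F(X_t)\approx F(\emptyset)$ for all infinitesimal $t$.

On the event $\theta\approx0$, the polynomial $p_{[\theta,1]}$ is therefore a.s. of type $\tau$, with 0 singular and with the same constants $K$. It also satisfies the assumption made for Steps 1 and 2. Given $\theta$ and $X_\theta$, the set $X_\varepsilon$ is the position of its random path at time $(\varepsilon-\theta)/(1-\theta)\approx\varepsilon$. Apply (17) conditionally and average. □

### A.6. Completion of the induction

We work at scale 1, so that $f=p$. By Lemmas A.5 and A.7, a.s. $0\notin Z$. Reflection preserves the type, so a.s. $1\notin Z$.

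Suppose that $d(p)$ is infinite. Then $V$ is infinite, and by (6) the set $Z$ a.s. meets $(0,1)$. Lemmas A.5 and A.6 leave two possibilities.

(i) $p$ is pure.

(ii) Some $t_0\in(0,1)$ is singular. Then $\operatorname{st}|\Gamma_i^p|^2$, which has degree $2m$, vanishes to order $i+2m$ at $t_0$. Hence $i=0$ and this polynomial is $c(t-t_0)^w$ with $c\ne0$. So $p$ is diffuse by (1), and $p(\emptyset)\not\approx0$.

In both cases $p$ is diffuse.

We first move the lower endpoint next to a label change. Let $\theta$ and $F$ be as in Step 3 above. Since $1\notin Z$, a.s. $d(X_{1-\varepsilon},V)$ is finite for some real $\varepsilon>0$. As $d(\emptyset,X_t)=0$ for $t\le\theta$, it follows that $\theta\not\approx1$. Moreover, $p'=p_{[\theta,1]}$ has infinite $d(p')$.

We claim that $p'$ is a.s. of type $\tau$. By Lemma A.2(a) and (b), a.s. the following hold simultaneously for all $t$.

- $F(X_t)$ is finite.
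- Its parts of type greater than $\tau$ are infinitesimal.
- Its part of type $\tau$ is infinitesimally close to
$$\big((1-|X_t|/|V|)^m\,1_{S\cap X_t=\emptyset}\,c_{S,m}(p)\big)_{|S|=i}.$$

For the last item, note that the difference of the two arrays is a polynomial in $X_t$ of degree at most $k$. Its norm is infinitesimal by Lemma A.2(a), because $|X_t|/|V|\approx t$ in $L^2$.

The sum $\sum_{|S|=i,\,S\cap X_t=\emptyset}c_{S,m}(p)^2$ decreases with $t$. It has mean $(1-t)^i\alpha_\tau(p)^2$, and infinitesimal variance because $p$ is diffuse. Comparing with dyadic times, we see that a.s. neither this sum nor $1-|X_t|/|V|$ is infinitesimal for any $t\not\approx1$. This proves the claim.

Fix such an outcome. The alternatives (i) and (ii) apply to $p'$, so $p'$ is diffuse. It satisfies (13), so its value at the lower endpoint is infinitesimal. This excludes (ii). Replacing $p$ by $p'$, we may therefore assume that $p$ is pure and $p(\emptyset)\approx0$. By (10), $g(0)=0$ and 0 is singular.

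Put $Q_t=B_t+g(t)$ and let $\varepsilon=2^{-\ell}$ tend to 0. Consider the following three events.

1. $d(\emptyset,X_\varepsilon)$ is finite. The probability tends to 1 by Lemma A.7.
2. $d(X_{1-\varepsilon},V)$ is finite. The probability again tends to 1. If $p(V)\approx0$, use (10) at time 1 and the reflection of Lemma A.7. Otherwise use the reflection of Lemma A.2(b).
3. $Q_\varepsilon Q_{1-\varepsilon}>0$. The probability tends to $1/2$, because $g(\varepsilon)=O(\varepsilon)$ and the correlation of $B_\varepsilon$ and $B_{1-\varepsilon}$ tends to 0.

Fix $\varepsilon$ such that all three hold together with positive probability. They depend only on $X_\varepsilon$ and $X_{1-\varepsilon}$. On $[\varepsilon,1-\varepsilon]$, the deviation of $\langle u,\xi_t\rangle$ from its linear interpolation is
$$\sum_{e\in X_{1-\varepsilon}\setminus X_\varepsilon}u_e\Big(1_{e\in X_t}-\frac{t-\varepsilon}{1-2\varepsilon}\Big).$$
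Given the two sets, the summands are independent and infinitesimal. The sum of the $u_e^2$ occurring here is a.s. $\approx1-2\varepsilon$. So the standard part of the deviation is a Brownian bridge that is independent of the three events.

A Brownian bridge stays with positive probability in any uniform neighborhood of any continuous function that vanishes at both ends. Hence, with positive probability, the three events hold and $Q$ has no zero on $[\varepsilon,1-\varepsilon]$. By purity, $Z$ then misses $[\varepsilon,1-\varepsilon]$. By the first two events it also misses $[0,\varepsilon)$ and $(1-\varepsilon,1]$. So $Z=\emptyset$, contradicting (6).

This completes the induction, and proves Proposition A.3 and Theorem 2.5. □

## References

Aspnes, J., Beigel, R., Furst, M., & Rudich, S. (1994). The expressive power of voting polynomials. *Combinatorica*, *14*, 135–148.

Carbery, A., & Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, *8*, 233–248.

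Chang, F., Slote, J., Tseng, C.-K., Volberg, A., & Zhang, H. (2026). Estimates for the Boolean surface area of polynomial threshold functions. arXiv:2604.08095.

Ekin, O., Hammer, P. L., & Kogan, A. (1999). On connected Boolean functions. *Discrete Applied Mathematics*, *96-97*, 337–362.

Friedman, N., Geiger, D., & Goldszmidt, M. (1997). Bayesian network classifiers. *Machine Learning*, *29*, 131–163.

Hollom, L. (2026). Hypercube geodesics with few colour changes. arXiv:2605.20184.

Jaeger, M. (2003). Probabilistic classifiers and the concepts they recognize. *Proceedings of ICML-2003*.

Kane, D. M. (2014). The correct exponent for the Gotsman–Linial conjecture. *Computational Complexity*, *23*, 151–175.

Keevash, P., Lifshitz, N., Long, E., & Minzer, D. (2024). Hypercontractivity for global functions and sharp thresholds. *Journal of the American Mathematical Society*, *37*. arXiv:1906.05568.

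Loeb, P. A. (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. *Transactions of the American Mathematical Society*, *211*, 113–122.

Minsky, M., & Papert, S. (1969). *Perceptrons*. MIT Press.

Mörters, P., & Peres, Y. (2010). *Brownian motion*. Cambridge University Press.

Mossel, E., O'Donnell, R., & Oleszkiewicz, K. (2010). Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, *171*, 295–341.

O'Donnell, R. (2014). *Analysis of Boolean functions*. Cambridge University Press.

OpenAI (2026). Average sensitivity of polynomial threshold functions. Preprint, github.com/openai/math.
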